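# Stochastic Multidimensional Scaling with Remembered Distances: Global Convergence Without Extra Dimensions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Stochastic SMACOF embeds a network by correcting a few distances at a time, and it can remain near a wrong configuration forever. This paper modifies its pairwise update. Each link divides by a running root mean square of its estimated length instead of the current length, and ties between nearly coincident nodes are broken at random. Two global results are proved for sufficiently small constant parameters. First, for bounded, noisy and slowly varying dissimilarities, the time-averaged expected stress of the remembered lengths comes within any tolerance of that of every bounded, slowly moving configuration in any dimension. This takes polynomially many updates. For strongly localizable networks with unbiased measurements, the coordinates themselves then track the true positions in time-averaged mean square. Second, for exact static distances on any connected graph and almost every true configuration, the iterates converge almost surely, from every initialization, to an exact realization in the true dimension. The second result gives no bound on the transient.

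## I. Introduction

Multidimensional scaling (MDS) recovers coordinates from pairwise dissimilarities, usually by minimizing a non-convex stress with the SMACOF algorithm [2]. Rajawat and Kumar [1] introduced a stochastic SMACOF algorithm that is online, distributed and cheap per update. Its pairwise case is stochastic proximity embedding [3], and closely related updates are used for graph drawing [4] and dimensionality reduction [5]. The analysis in [1] compares the iterates with an averaged algorithm over a horizon equal to the inverse step size, and studies stationary points of that algorithm. It leaves open whether the right configuration is found, and [1] recommends a roughly correct initialization.

Known global guarantees need additional resources or structure. The semidefinite relaxation of [6] is exact for uniquely localizable networks [7], but its variable is a Gram matrix. The distributed methods of [8], [9] solve weaker relaxations. Linear and spectral gossip methods require each node to lie in the convex hull of its neighbors [10], or require observations of all pairs [11]. On complete graphs, the squared stress has no spurious local minima once extra dimensions are added [12], [13], and one extra dimension suffices [14]. In the true dimension such minima exist even for complete graphs [12].

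This paper shows that one scalar of memory per link makes the pairwise algorithm globally convergent in the true dimension, on arbitrary connected graphs.

- The first contribution is a global hovering theorem (Theorem 1). It holds over arbitrarily long horizons for noisy, slowly varying data, and compares the remembered lengths with the best configuration in any dimension. For strongly localizable networks it yields tracking and polynomial-time localization from any initialization (Sec. IV).
- The second contribution is almost sure convergence to an exact realization, for exact static data under a generic regularity condition (Theorem 2). This includes globally rigid networks on which the semidefinite relaxation is not exact.

Without memory, the algorithm can fail permanently even for a single strongly localizable sensor (Proposition 1).

Several ideas have precedents. Solving a semidefinite program by averaging low-rank iterates underlies the methods of [15], [16], which compute a global eigenvector in every iteration. Matching moments along a trajectory is the principle of herding [17]. Surrogates are averaged in stochastic majorization-minimization [18], sampling noise is used to escape saddles in [19], and auxiliary variables destabilize local minima of spin systems in [20]. To the best of our knowledge, the guarantees below are new for a single-loop rule involving only the two endpoints of one link. The polynomial bounds have large exponents, and no numerical claims are made.

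The notation is as follows. The symbols $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ denote the Euclidean or Frobenius norm and inner product. A superscript $+$ marks a value after one update, and $\mathbb E_t$ is expectation given the state at time $t$. For a horizon $T$, write $\operatorname{avg}[h]:=T^{-1}\sum_{t=0}^{T-1}\mathbb E h_t$.

## II. Background and Problem Statement

### A. Stress and Localizability

The rows of $X\in\mathbb R^{N\times P}$ are the positions of $N$ free nodes, which induce a connected simple graph. There may also be anchors, at known positions $a_k$ of norm at most one. Each of the $m$ links $e$ has the vector and length
$$x_e=X^Tb_e+c_e,\qquad d_e=\|x_e\|.$$
A link between free nodes $i,j$ has $b_e=\mathbf e_i-\mathbf e_j$ and $c_e=0$. A link from node $i$ to anchor $k$ has $b_e=\mathbf e_i$ and $c_e=-a_k$. Put $k_e:=\|b_e\|^2\in\{1,2\}$. Given weights $w_e>0$ summing to one, the stress is
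$$\sigma(X)=\sum_e w_e(d_e-\delta_e)^2 .$$
If $\delta_e$ is the mean of a random measurement, this differs by a constant from the expected stress.

Let $\mathcal X$ consist of all configurations when there are anchor links, and of the centered ones otherwise. Summing along paths gives
$$\|X\|^2\le \frac{N^2}{w_{\min}}\sum_e w_e\|X^Tb_e\|^2,\qquad X\in\mathcal X. \tag{1}$$
The set of exact realizations is $\mathcal M:=\{X\in\mathcal X:\sigma(X)=0\}$, which is compact. A configuration $Y\in\mathbb R^{N\times P'}$ with $P'\ge P$ has link vectors $y_e$, where anchors and $X$ are padded with zeros as needed.

Following [7], an anchored configuration $Y\in\mathbb R^{N\times P}$ is *strongly localizable*, with constant $\kappa\ge1$, if there are numbers $|\omega_e|\le\kappa$ such that
$$\sum_e\omega_eb_ey_e^T=0,\qquad \sum_e\omega_eb_eb_e^T\succeq I .$$
Expanding $x_e=y_e+(X-Y)^Tb_e$ then gives, for all $X$,
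$$\|X-Y\|^2\le\sum_e\omega_e\big(d_e^2-\|y_e\|^2\big). \tag{2}$$

### B. Stochastic SMACOF

With the anchors held fixed, the pairwise update of [1], [3] on link $e$ is
$$X^+=X-\mu\,(1-\delta_e/d_e)\,b_ex_e^T. \tag{3}$$

**Proposition 1.** *There is a strongly localizable planar network with one free node, three anchors and exact distances, together with a closed set $\Omega$ with non-empty interior, such that $\Omega$ excludes the true position and is invariant under (3) for every link and every $\mu\in(0,1]$.*

*Proof.* Take anchors $(-1,0)$, $(1,0)$, $(0,h^2)$ and the true position $y=(0,1)$, with $h>0$ small. The barycentric coordinates of $y$ serve as $\omega$. Let $y'=(0,-1)$. Let $\Omega_k$ be the convex cone with apex $a_k$ tangent to the disc of radius $h$ about $y'$, and put $\Omega=\bigcap_k\Omega_k$. This set contains the disc and excludes $y$.

Let $\tau_k$ be a unit vector orthogonal to $y'-a_k$. The circle about $a_k$ through $y$ meets $\Omega_k$ in points $y'+t\tau_k+O(h^2)$ with $|t|\le h+O(h^2)$. Within $O(h)$ of $y'$, the cone $\Omega_j$ is described by $|\langle x-y',\tau_j\rangle|\le h+O(h^2)$. Since $|\langle\tau_j,\tau_k\rangle|\le 1/\sqrt2$ for $j\ne k$, each of the three arcs lies in $\Omega$. An update moves a point of $\Omega$ along a segment toward one of these arcs, so convexity gives the claim. ∎

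## III. Online Embedding with Remembered Distances

### A. Algorithm Outline

Fix a step size $\mu$, a forgetting factor $\gamma$ and a floor $\epsilon\in(0,1]$. Define
$$K=\epsilon^{-1/2},\qquad g(q)=\max(q,\epsilon)^{-1/2},\qquad a(r)=2\max(\sqrt\epsilon-r,0).$$
Each link stores a number $q_e\ge0$. At each time one link $e$ is drawn and its length is measured as $\hat\delta$. With $\xi$ uniform on the unit sphere of $\mathbb R^P$, the update is
$$
\begin{aligned}
q_e^+&=(1-\gamma)q_e+\gamma d_e^2,\\
X^+&=X-\mu\big(1-\hat\delta\,g(q_e^+)\big)\,b_ez^T,\qquad z=x_e+a(d_e)\xi .
\end{aligned}\tag{4}
$$
The other memories are unchanged, and $\mathcal X$ is preserved. The vector $\xi$ acts only when the endpoints are closer than $\sqrt\epsilon$. For $\gamma=1$ and $d_e\ge\sqrt\epsilon$, (4) is (3) with the measured length.

**Remark 1.** Time averages of squared lengths in $\mathbb R^P$ are the squared lengths of a configuration in higher dimension. The stress is convex in these quantities. Memory therefore lets time play the role of the extra dimensions.

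### B. Asymptotic Performance

#### 1) Assumptions

- **(A1)** Link $e$ is drawn with probability $w_e$, independently of the past. Given the past and the link, $\hat\delta$ lies in $[0,1]$ and has a deterministic mean $\delta_e(t)$. The vector $\xi$ is independent of everything else.
- **(A2)** The initial values $X_0\in\mathcal X$ and $q(0)\ge0$ are arbitrary. Put $D:=1+\|X_0\|^3+\sum_eq_e(0)$.
- **(A3)** The comparator $Y_t\in\mathbb R^{N\times P'}$ is a deterministic sequence, with any $P'\ge P$ and $\|Y_t\|\le B$. For all $t$ and $e$, $\|Y_{t+1}-Y_t\|\le v$ and $|\delta_e(t+1)-\delta_e(t)|\le v$.

The results on exact convergence also use the following.

- **(A4)** The data are static and exact, with $\hat\delta=\delta_e\in[2\sqrt\epsilon,1]$ and $\mathcal M\neq\emptyset$. For some $\beta>0$, $\sigma(X)\ge\beta\operatorname{dist}(X,\mathcal M)^2$ on $\mathcal X$.

**Remark 2.** On every graph, (A4) holds for the distances of almost every configuration, once the unit of length and $\epsilon$ are chosen suitably. To see this, let $r$ be the maximal rank of the polynomial map $X\mapsto(d_e^2)_e$ on $\mathcal X$. The points of smaller rank have a semialgebraic image of dimension less than $r$, and the preimage of that image is a null set. For a configuration outside it, every point of $\mathcal M$ has rank $r$. The constant rank theorem gives the inequality near $\mathcal M$. Compactness and the quadratic growth of $\sigma$ at infinity extend it to $\mathcal X$.

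Let $M:=\max(N,1/w_{\min},1/\epsilon,B)$. Throughout, $C$ denotes a positive quantity bounded by a universal polynomial in $M$, which may change from line to line. It never depends on $\mu,\gamma,v,T,D,P$ or $P'$.

#### 2) Global Hovering Theorem

Let $f_e(q)=(\sqrt q-\delta_e)^2$ for $q\ge\epsilon$, and extend it to $[0,\epsilon]$ by its tangent line. The function $f_e$ is convex, with derivative $s_e(q):=1-\delta_eg(q)$, and $|s_e|\le K$. Moreover,
$$\tfrac34q-4\le f_e(q)\le(\sqrt q-\delta_e)^2\le f_e(q)+\sqrt\epsilon . \tag{5}$$
Thus $F_t(q):=\sum_ew_ef_e(q_e)$, formed with the data $\delta_e(t)$, is within $\sqrt\epsilon$ of the stress of the remembered lengths $\sqrt{q_e}$. Let $\sigma_t$ be the stress for the same data.

**Theorem 1.** *There is a quantity $C_0\ge8/\epsilon$, polynomial in $M$, with the following property. Under (A1)–(A3), if $\mu\le1/C_0$, $\gamma\le\mu^4$, $v\le\gamma/C_0$ and $T\ge D/\gamma$, then*
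$$\operatorname{avg}\big[F_t(q(t))-\sigma_t(Y_t)\big]\le C\Theta,\qquad 
\Theta:=\mu+\Big(\frac{\gamma}{\mu^4}\Big)^{1/22}+\frac v\gamma+\frac{D}{\gamma T}.$$

The choice $\gamma=\mu^{26}$, $v\le\mu^{27}$ and $T\ge D\mu^{-27}$ gives $\Theta\le4\mu$.

The proof uses two lemmas, established in Appendices A and B under the hypotheses of the theorem. Write $n:=1+\|X\|$, $Q:=\sum_eq_e$, $s_e:=s_e(q_e)$ and $s_e^+:=s_e(q_e^+)$. Define
$$S:=\sum_ew_es_eb_eb_e^T,\qquad\lambda:=\max\{0,-\lambda_{\min}(S)\}.$$

**Lemma 1.** *It holds that $\operatorname{avg}[n^2+Q]\le C$ and $\operatorname{avg}[n^3]\le C\gamma^{-1/2}$. For all $t$, $\mathbb EQ_t\le CD$ and $\mathbb En_t^2\le CD/\gamma$.*

**Lemma 2.** *It holds that $\operatorname{avg}[\lambda^6/n^3]\le C\sqrt\gamma/\mu^2$.*

Lemma 2 is the key step. The memory changes too slowly to cancel a negative eigenvalue of $S$, and the random choice of links excites the corresponding eigenvector. Since the iterates have bounded moments, $S$ must be nearly positive semidefinite most of the time.

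Three elementary facts are also needed. First, convexity of $f_e$ at $q_e^+$ gives
$$f_e(q_e^+)\le f_e(q')+s_e^+(q_e^+-q')\qquad\text{for all }q'\ge0.$$
Combine this inequality, with weight $\gamma$, and its instance $q'=q_e$, with weight $1-\gamma$. The result is
$$\frac{f_e(q_e^+)-f_e(q_e)}\gamma\le s_e^+(d_e^2-q')-f_e(q_e)+f_e(q'). \tag{6}$$
Second, since $(1-\gamma)q_e\le q_e^+\le q_e+\gamma d_e^2$,
$$-\gamma K\le g(q_e)-g(q_e^+)\le\gamma K^3d_e^2. \tag{7}$$
Third, given the state and the link, the increment $\Delta:=X^+-X$ satisfies
$$\mathbb E\Delta=-\mu s_e^+b_ex_e^T,\qquad \mathbb E\|\Delta\|^2\le2\mu^2K^2(d_e^2+4),\qquad\|\Delta\|\le C\mu n. \tag{8}$$

*Proof of Theorem 1.* Put $U=X-Y_t$ and $u_e=U^Tb_e=x_e-y_e$, so that $\|U\|\le Cn$. For $R>0$ define
$$\Psi(U)=\frac{\|U\|^2}2+\frac{R^2}2\log\Big(1+\frac{\|U\|^2}{R^2}\Big),\qquad \chi=\frac{R^2}{R^2+\|U\|^2}.$$
Then $0\le\Psi\le\|U\|^2$, $\nabla\Psi=(1+\chi)U$, $\nabla^2\Psi\preceq2I$ and $1-\chi\le\|U\|/2R$.

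Apply (6) with $q'=\|y_e\|^2$, and use the identity
$$d_e^2-\|y_e\|^2=(1+\chi)\langle x_e,u_e\rangle-\chi\|u_e\|^2+(1-\chi)\langle y_e,u_e\rangle .$$
After multiplication by $w_es_e^+$ and summation over $e$, the three terms are bounded as follows.

- By (8), the first is at most $-\mu^{-1}\mathbb E_t[\Psi(U+\Delta)-\Psi(U)]+C\mu n^2$.
- By (7), $s_e^+\ge s_e-\gamma K$. The second is therefore at most $\lambda\chi\|U\|^2+C\gamma n^2$.
- The third is at most $Cn^2/R$.

Let $\Gamma_t=\gamma^{-1}\sum_ef_e(q_e)+\mu^{-1}\Psi(U)$. Replacing the data and the comparator by those of time $t+1$ changes $\Gamma$ by at most $C(v/\gamma)(n^2+Q)$. Using $f_e(\|y_e\|^2)\le(\|y_e\|-\delta_e)^2$, we obtain
$$F_t(q(t))-\sigma_t(Y_t)\le\Gamma_t-\mathbb E_t\Gamma_{t+1}+C\Big(\mu+\frac1R+\frac v\gamma\Big)(n^2+Q)+\lambda\chi\|U\|^2 .$$
By (5), $\Gamma_0-\Gamma_T\le CD/\gamma$. Also, $\chi\|U\|^2\le\min(R,\|U\|)^2\le CR^{5/6}n^{7/6}$. Hölder's inequality and the two lemmas give
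$$\operatorname{avg}[\lambda\chi\|U\|^2]\le CR^{5/6}\operatorname{avg}[\lambda^6/n^3]^{1/6}\operatorname{avg}[n^2]^{5/6}\le CR^{5/6}(\gamma/\mu^4)^{1/12}.$$
Average over $t$, apply Lemma 1, and take $R=(\gamma/\mu^4)^{-1/22}$. ∎

The memory update also implies, by Lemma 1, that for all $t_0<t_1$,
$$\Big|\sum_{t=t_0}^{t_1-1}\mathbb E\big[d_e^2(t)-q_e(t)\big]\Big|=\frac{|\mathbb Eq_e(t_1)-\mathbb Eq_e(t_0)|}{\gamma w_e}\le\frac{CD}\gamma. \tag{9}$$

**Remark 3.** For static data and a static comparator $Y$, let $\bar X=\operatorname{avg}[X]$ and $\Sigma=\operatorname{avg}[(X-\bar X)(X-\bar X)^T]$. The configuration $[\bar X,\Sigma^{1/2}]$ has squared lengths $\operatorname{avg}[d_e^2]$. By (5), (9) and convexity, its stress is at most $\sigma(Y)+\sqrt\epsilon+C\Theta$. The second moments of the iterates thus approximately solve the semidefinite relaxation of stress minimization, even when $P=1$.

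#### 3) Exact Convergence

**Theorem 2.** *Assume (A1), (A2) and (A4), and let $\mu\le1/C_0$, with $C_0$ taken for $B=1$. There is a $\gamma_0>0$, depending on the network, $\epsilon$ and $\mu$ but not on the initialization, such that for every $\gamma\in(0,\gamma_0]$ the iterates $X_t$ converge almost surely to a point of $\mathcal M$. The convergence is asymptotically geometric.*

For a globally rigid network the limit is the true configuration, up to a rigid motion when there are no anchors. The threshold $\gamma_0$ is obtained by compactness. A polynomial bound on the transient should not be expected in this generality, since localization is computationally hard even when the solution is unique [21].

The proof uses four lemmas, all under the hypotheses of the theorem. Call a state *accessible* from $(X,q)$ if it is a limit of states reached through finite sequences of choices $(e,\xi)$. The update is continuous in the state and in $\xi$. Accessibility is therefore transitive, and an open set containing an accessible state is hit with positive probability. Write $\delta^2=(\delta_e^2)_e$ and $\rho:=\beta\sqrt\epsilon/6$.

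**Lemma 3.** *Suppose $\operatorname{dist}(X,\mathcal M)\le\rho$. Then every $d_e\ge\sqrt\epsilon$, and there are numbers $r_e$ with $\sum_ew_er_e\ge\frac\beta2\operatorname{dist}(X,\mathcal M)^2$ such that (3), with any step size $h\le1/k_e$, gives*
$$\operatorname{dist}(X^+,\mathcal M)^2\le\operatorname{dist}(X,\mathcal M)^2-hr_e .$$

**Lemma 4.** *From every state and for every link $e$, the following reset of $e$ is accessible. The memory $q_e$ becomes $\delta_e^2$, the other memories are unchanged, and $X$ becomes $X-k_e^{-1}b_e(x_e-\delta_e\theta)^T$. Here $\theta=x_e/d_e$, or an arbitrary unit vector if $x_e=0$.*

**Lemma 5.** *For every $R_0$ there is a $\gamma_0>0$ such that, for $\gamma\le\gamma_0$, a state with $\operatorname{dist}(X',\mathcal M)<\rho$ is accessible from every $(X,\delta^2)$ with $\|X\|\le R_0$.*

**Lemma 6.** *For $\gamma<1$, the set $\mathcal M\times\{\delta^2\}$ has an open neighborhood $\mathcal U$ from each point of which $X_t$ converges geometrically to a point of $\mathcal M$ with probability at least $1/2$.*

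Lemmas 3, 4 and 6 are proved in Appendix C. Lemma 5, the main step, is proved in Appendix D. Its mechanism is that links store their residuals in memory. Either the residuals vanish, or some link stores enough to bring its endpoints together, after which any configuration can be reached.

*Proof of Theorem 2.* Take $\gamma\le\mu^4$. By Lemma 1 and Markov's inequality, a compact set $\mathcal K=\{n^2+Q\le C\}$ is hit with probability at least $1/2$ from every state. This set does not depend on $\gamma$.

From any state in $\mathcal K$, reset each link once. This gives a state $(X,\delta^2)$ with $\|X\|\le R_0$, where $R_0$ is independent of $\gamma$. For $\gamma$ small, Lemma 5 then leads to within $\rho$ of $\mathcal M$.

There, a reset is the step (3) with step size $1/k_e\ge1/2$. Resetting the link with the largest $r_e$ multiplies the squared distance to $\mathcal M$ by at most $1-\beta/4$. During these resets the memories take only finitely many values. Passing to a subsequence, some $(Y,q')$ with $Y\in\mathcal M$ is accessible. Resetting all links gives $(Y,\delta^2)$.

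Hence $\mathcal U$ is hit with positive probability from every point of $\mathcal K$. By Fatou's lemma this probability is lower semicontinuous in the starting state, so it is bounded below on $\mathcal K$. By Lemma 6, the probability of geometric convergence is bounded below uniformly over all starting states. This event is shift invariant, so the Markov property and Lévy's zero-one law show that it has probability one. ∎

## IV. Implementation Aspects

### A. Multi-Agent Network Localization

An update needs one range measurement, one exchange between neighbors and $O(P)$ operations. It requires neither a global normalization nor synchronous rounds. For mobile networks, Theorem 1 controls the positions themselves.

**Corollary 1.** *Under the hypotheses of Theorem 1, suppose each $Y_t\in\mathbb R^{N\times P}$ is strongly localizable with constant $\kappa$, and $\delta_e(t)=\|y_e(t)\|\ge2\sqrt\epsilon$. If $\Theta\le1$, then*
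$$\operatorname{avg}\big[\|X_t-Y_t\|^2\big]\le C\kappa D\sqrt\Theta .$$

*Proof.* When $\delta_e\ge2\sqrt\epsilon$, one has $(\sqrt q-\delta_e)^2\le4f_e(q)$ for all $q\geq 0$. Theorem 1, Lemma 1 and the Cauchy–Schwarz inequality then give $\operatorname{avg}[|q_e-\delta_e^2|]\le C\sqrt\Theta$.

Split the horizon into blocks of length at most $\lceil1/(\gamma\sqrt\Theta)\rceil$, using at most $2T\gamma\sqrt\Theta$ blocks. In a block starting at $t_0$, both $Y_t$ and $\delta_e(t)$ move by at most $\sqrt\Theta$. Apply (2) with $Y_{t_0}$:
$$\|X_t-Y_{t_0}\|^2\le\sum_e\omega_e\Big[\big(d_e^2(t)-q_e(t)\big)+\big(q_e(t)-\delta_e^2(t)\big)+\big(\delta_e^2(t)-\delta_e^2(t_0)\big)\Big].$$
By (9), the first term contributes at most $C\kappa D/\gamma$ per block in expectation. The other two contribute at most $C\kappa\sqrt\Theta$ on average. Summing over the blocks proves the claim. ∎

### B. Algorithm Complexity

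The state consists of $NP+m$ numbers. For exact static data, the accuracy enters the number of updates only logarithmically if the memory is switched off at a predetermined time.

**Corollary 2.** *Assume (A1), (A2) and (A4), and let the true configuration $Y$, with $\|Y\|\le B$, be strongly localizable with constant $\kappa$. For every $\eta\in(0,1)$ there are $1/\mu$, $1/\gamma$ and $T$, polynomial in $M,D,\kappa,1/\beta$ and $1/\eta$, with the following property. Run (4) for $T$ steps, replace each position by its own time average, and continue with $\gamma=1$. With probability at least $1-\eta$,*
$$\|X_{T+k}-Y\|^2\le\rho^2(1-\mu\beta/2)^k\qquad\text{for all }k\ge0 .$$

*Proof.* By (2), $\mathcal M=\{Y\}$. By Corollary 1 and Jensen's inequality, the parameters can be chosen so that the restart point has mean squared error at most $\eta\rho^2$. By Lemma 3, the sequence $\|X_{T+k}-Y\|^2(1-\mu\beta/2)^{-k}$, stopped when the error exceeds $\rho$, is a non-negative supermartingale. It reaches $\rho^2$ with probability at most $\eta$. ∎

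## V. Conclusion

With one running average per link and sufficiently small parameters, pairwise stochastic SMACOF is globally convergent without extra dimensions. It approximately solves the semidefinite relaxation in polynomially many updates, and tracks slowly moving, strongly localizable networks from noisy measurements. It also realizes generic exact distances on every connected graph almost surely. It remains open to reduce the exponents in Theorem 1, to make $\gamma_0$ explicit, and to treat the larger clusters of [1].

## Appendix A: Proof of Lemma 1

Define
$$\Phi=\frac{\|X\|^2}{2\mu}+\frac1\gamma\sum_e\Big(f_e(q_e)-\frac{q_e}2+4\Big).$$
By (5),
$$\frac{\|X\|^2}{2\mu}+\frac Q{4\gamma}\le\Phi\le \frac{C(n^2+Q)}\gamma .$$
Hold the data fixed and condition on the link $e$. By (8), and by (6) with $q'=0$, the expected increment of $\Phi$ is at most
$$s_e^+\langle c_e,x_e\rangle+\mu K^2(d_e^2+4)-f_e(q_e)+1+\frac{q_e-d_e^2}2\le-\frac{q_e+d_e^2}4+C .$$
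The last step uses (5), $\mu K^2\le1/8$ and $Kd_e\le d_e^2/8+2K^2$.

Now average over $e$ and use (1). The change of data adds at most $C(v/\gamma)(n^2+Q)$, which is absorbed when $C_0$ is large. Hence
$$\mathbb E_t\Phi_{t+1}-\Phi_t\le-(n^2+Q)/C+C .$$
Since $\Phi_0\le CD/\gamma\le CT$, summation gives $\operatorname{avg}[n^2+Q]\le C$. The right side is also at most $-\gamma\Phi_t/C+C$. Thus $\mathbb E\Phi_t\le CD/\gamma$ for all $t$, which gives both pointwise bounds.

For the third moment, note that $q_e^+\ge\gamma d_e^2$ implies $g(q_e^+)d_e\le\gamma^{-1/2}$. By (1) and (8),
$$\mathbb E_t\langle X,\Delta\rangle\le-\mu\|X\|^2/C+C\mu\gamma^{-1/2}\|X\| .$$
Taylor's theorem gives
$$\|X+\Delta\|^3\le\|X\|^3+3\|X\|\langle X,\Delta\rangle+3(\|X\|+\|\Delta\|)\|\Delta\|^2 .$$
The last term is at most $C\mu^2n^3$. For $C_0$ large it follows that
$$\mathbb E_t\|X^+\|^3-\|X\|^3\le-\mu\|X\|^3/C+C\mu\gamma^{-1/2}n^2 .$$
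Sum over $t$, and use $\|X_0\|^3\le D\le\mu T$. ∎

## Appendix B: Proof of Lemma 2

Let $S_-\succeq0$ be the negative part of $S$, so that $S_-S=-S_-^2$. Define
$$G=\sum_ew_es_eb_ex_e^T,\qquad W=S_-G,\qquad\psi(W)=\sqrt{1+\|W\|^2}.$$
Then $\|S\|\le2K$, $\|G\|\le Cn$ and $\psi(W)\le Cn$.

The function $\psi$ is 1-Lipschitz, and its Hessian is at least $\psi^{-3}I$. Consequently, for every matrix $E$,
$$\psi(W+E)\ge\psi(W)+\frac{\langle W,E\rangle}{\psi(W)}+\frac{\min(\|E\|^2,1)}{16\,\psi(W)^3}. \tag{10}$$
For $\|E\|\le1$ this is Taylor's theorem. For larger $E$ it holds because the remainder is non-decreasing along rays.

**The frozen step.** First hold the memory and the data fixed, and move $X$ by
$$\Delta^\circ=-\mu\hat s\,b_ez^T,\qquad \hat s=1-\hat\delta g(q_e).$$
Then $G$ changes by $S\Delta^\circ$, and $W$ changes by $E=\mu\hat s\,S_-^2b_ez^T$. Its mean is $\mu S_-^2G=\mu S_-W$. The linear term of (10) therefore has non-negative expectation.

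Suppose $\lambda>0$, and let $\phi$ be a unit eigenvector of $S$ for the eigenvalue $-\lambda$. With probability at least $1/2$, independently of $\hat\delta$, we have $\langle x_e,\xi\rangle\ge0$. On this event $\|z\|^2\ge d_e^2+a(d_e)^2\ge\epsilon/2$, so
$$\min(\|E\|^2,1)\ge\tfrac12\mu^2\epsilon\,\hat s^2\lambda^4\langle\phi,b_e\rangle^2 .$$
The cap at one is harmless here, since the right side is at most $16\mu^2K^4\le1$. Given the link, $\mathbb E\hat s^2\ge s_e^2$. By the Cauchy–Schwarz inequality,
$$\lambda^2=\Big(\sum_ew_es_e\langle\phi,b_e\rangle^2\Big)^2\le2\sum_ew_es_e^2\langle\phi,b_e\rangle^2 .$$
Combining these bounds yields
$$\mathbb E_t\psi(W+E)-\psi(W)\ge\frac{\mu^2\lambda^6}{Cn^3},$$
which also holds when $\lambda=0$.

**The actual step.** By (7), $\|\Delta-\Delta^\circ\|\le C\gamma n^3$. Updating the memory and the data changes each $s_e$ by at most $C\gamma n^2$, since $v\le\gamma$. The map $S\mapsto S_-$ is non-expansive in the Frobenius norm, because $S_-$ is the projection of $-S$ onto the positive semidefinite cone. Hence $\|W_{t+1}-(W+E)\|\le C\gamma n^3$.

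Summing over $t$ and applying Lemma 1,
$$\mu^2\operatorname{avg}[\lambda^6/n^3]\le C\Big(\frac{\mathbb En_T}T+\gamma\operatorname{avg}[n^3]\Big)\le C\Big(\frac{\sqrt{D/\gamma}}T+\sqrt\gamma\Big)\le C\sqrt\gamma .\qquad∎$$

## Appendix C: Proofs of Lemmas 3, 4 and 6

*Proof of Lemma 3.* Let $Y\in\mathcal M$ be nearest to $X$, and put $U=X-Y$ and $u_e=U^Tb_e$. Since $|d_e-\delta_e|\le\|u_e\|\le\sqrt2\|U\|$, we have $\beta\le2$. Thus $\rho\le\sqrt\epsilon/3$ and $d_e\ge\sqrt\epsilon$. Substitute the identity
$$\frac{\langle x_e,u_e\rangle}{d_e}=d_e-\delta_e+\frac{\|u_e\|^2-(d_e-\delta_e)^2}{2d_e}$$
into the expansion of $\|U^+\|^2$. For $hk_e\le1$ this gives
$$\|U^+\|^2\le\|U\|^2-hr_e,\qquad r_e:=(d_e-\delta_e)^2-\|u_e\|^3/\sqrt\epsilon .$$
By (A4), $\sum_ew_er_e\ge\beta\|U\|^2-2\sqrt2\|U\|^3/\sqrt\epsilon\ge\beta\|U\|^2/2$. ∎

*Proof of Lemma 4.* Drop the index $e$, and put $\alpha=k\mu\le\epsilon/4$, $r=d$ and $s=s(q^+)$. Note that $\alpha|s|\le1/8$. Repeat link $e$, choosing $\xi=-\theta$ if $s\ge0$ and $\xi=\theta$ otherwise. Then $x$ stays on the ray of $\theta$, and
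$$r^+=r^\circ+\alpha|s|a(r),\qquad r^\circ:=(1-\alpha s)r .$$
If $r=0$ initially, then $r>0$ after at most two steps, because $q^+$ cannot equal $\delta^2$ twice in a row while $r=0$. Define
$$H(r)=r^2-\delta^2-\delta^2\log(r^2/\delta^2)\ge0 . \tag{11}$$
If $a(r)>0$, then $r^\circ\le r^+\le2\sqrt\epsilon\le\delta$. Since $H$ decreases on $(0,\delta]$, we always have $H(r^+)\le H(r^\circ)$.

Put $\tau(q)=s(q)-\alpha s(q)^2/2$. This function is non-decreasing, has the sign of $q-\delta^2$, and satisfies $|\tau(q)|\ge|s(q)|/2$. Hence $\varphi(q)=\int_{\delta^2}^q\tau$ is convex and non-negative. Write $\tau=\tau(q^+)$. Using $-\log(1-x)\le x+x^2$ for $|x|\le1/2$,
$$\frac{H(r^+)-H(r)}{2\alpha}\le-\tau(r^2-\delta^2)+\tfrac32\alpha\delta^2s^2 .$$
By convexity,
$$\frac{1-\gamma}\gamma\big(\varphi(q^+)-\varphi(q)\big)\le\tau(r^2-q^+).$$
Also, $|q^+-\delta^2|\ge|s|\delta\sqrt\epsilon$. The non-negative quantity $H/2\alpha+(1-\gamma)\varphi/\gamma$ therefore decreases at each step by at least
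$$\tau(q^+-\delta^2)-\tfrac32\alpha\delta^2s^2\ge s^2\delta\sqrt\epsilon/8 .$$
It follows that $s\to0$, so $q\to\delta^2$, and $r^2=(q^+-(1-\gamma)q)/\gamma\to\delta^2$. Every increment of $X$ is $b_e$ times a row vector, so the limit is the stated reset. ∎

*Proof of Lemma 6.* Let $Y\in\mathcal M$ be nearest to $X$, and put $U=X-Y$ and $\zeta_e=q_e-\delta_e^2$. Define
$$V=\frac{\|U\|^2}\mu+\frac{1-\gamma}\gamma\sum_e\frac{\zeta_e^2}{4\delta_e^2}.$$
Near $(Y,\delta^2)$ the updates are smooth, uniformly in $Y$, and they fix this point. With $\ell_e=2\langle y_e,U^Tb_e\rangle$, their linearization is
$$\zeta_e^+=(1-\gamma)\zeta_e+\gamma\ell_e,\qquad U^+=U-\mu\zeta_e^+b_ey_e^T/(2\delta_e^2).$$
Under this linear map the quadratic form $V$ changes by at most
$$-\frac{\zeta_e^+\ell_e}{2\delta_e^2}+\frac{\mu k_e(\zeta_e^+)^2}{4\delta_e^2}+\frac{\zeta_e^+(\ell_e-\zeta_e^+)}{2\delta_e^2}\le-\frac{(\zeta_e^+)^2}{4\delta_e^2}.$$
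Moreover, (A4) implies, for small $U$, that
$$\sum_ew_e\ell_e^2/(4\delta_e^2)\ge\beta\|U\|^2/2. \tag{12}$$

Consider a fixed sequence of $2m$ linearized steps that uses each link twice in succession. If $V$ does not decrease, every $\zeta_e^+$ vanishes and $U$ never moves. The second visit to $e$ then gives $\ell_e=0$, and the first gives $\zeta_e=0$. By (12), also $U=0$. The triples $(Y,U,\zeta)$ with $V=1$ that satisfy (12) form a compact set. This sequence therefore reduces $V$ by a fixed fraction.

The sequence has probability at least $w_{\min}^{2m}$, and no other sequence increases $V$. The nonlinear corrections are $O(V^{3/2})$, and reselecting the nearest $Y$ can only decrease $V$. Hence there are $c,V_*>0$ such that
$$\mathbb E_tV_{t+2m}\le(1-c)V_t\qquad\text{whenever }V_t\le V_* .$$
Take $\mathcal U=\{V<V_*/2\}$. The sequence $V_{2mk}(1-c)^{-k}$, stopped when $V_{2mk}>V_*$, is a non-negative supermartingale. With probability at least $1/2$ it is never stopped, and then $V_t$ decays geometrically. The increments of $X_t$ are $O(\sqrt{V_t})$, so $X_t$ converges geometrically to a point of $\mathcal M$. ∎

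## Appendix D: Proof of Lemma 5

**A controlled limit.** Fix $\mu$, put $h=\sqrt{\gamma\mu}$, and write $q_e=\delta_e^2+hp_e/\mu$. On compact sets of $(X,p)$, update (4) is, up to $O(h^2)$, an Euler step of length $h$ for
$$\dot X=-\frac{p_e}{2\delta_e^2}\,b_e\big(x_e+a(d_e)\nu\big)^T,\qquad\dot p_e=d_e^2-\delta_e^2, \tag{13}$$
with $\nu=\xi$ and the other $p_{e'}$ constant.

Allow piecewise constant links and piecewise continuous controls with $\|\nu\|\le1$. Such a control can be imitated by unit vectors. Choose $\xi_t$ in the direction of
$$\nu(th)+\sum_{j<t}\big(\nu(jh)-\xi_j\big),$$
and arbitrarily if this vector vanishes. Then all partial sums of $\nu(jh)-\xi_j$ have norm at most one.

The vector field in (13) is affine in $\nu$ and locally Lipschitz in the state. Summation by parts and Gronwall's lemma show that the discrete trajectory converges to the controlled one on finite horizons, as $h\to0$ and the initial states converge. By compactness of $\{\|X\|\le R_0\}$, it therefore suffices to prove that, *from every $(X,0)$, some control of (13) reaches $\operatorname{dist}(X,\mathcal M)<\rho$.*

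**Two moves.** Let $H_e$ be the function (11) for link $e$, with $H_e(0)=\infty$. Call $k_ep_e^2/(2\delta_e^2)$ the *stored energy* of $e$, and put
$$\mathcal E_e=H_e(d_e)+k_ep_e^2/(2\delta_e^2).$$
When link $e$ runs with $\nu=0$ and $x_e\ne0$, the direction of $x_e$ and the value of $\mathcal E_e$ are conserved. The pair $(d_e,p_e)$ then moves periodically around $(\delta_e,0)$, and $d_e$ visits every $r$ with $H_e(r)\le\mathcal E_e$.

Call $e$ *charged* if $\mathcal E_e>H_e(\sqrt\epsilon/2)$. Call it *permanently charged* if its stored energy alone exceeds this threshold. Running other links does not affect permanent charge.

(a) *An uncharged link can increase its stored energy by $H_e(d_e)$.* Run it with $\nu=0$ until $d_e=\delta_e$.

(b) *A charged link can be given any vector $x_e=x^*$ and be left permanently charged.* Run it with $\nu=0$ until $d_e<\sqrt\epsilon/2$. In this ball $a(d_e)>\sqrt\epsilon$, so $x_e+a(d_e)\nu$ can be any vector of norm at most $\sqrt\epsilon/2$. Also, $\dot p_e\le-3\delta_e^2/4$ there. Hold $x_e$ fixed until $p_e<0$.

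If $x^*\neq0$, steer $x_e$ along a segment to a point $tx^*$ of the ball with $0<t<1$. Hold it there until $-p_e$ is as large as desired. Then set $\nu=0$ and stop when $x_e=x^*$. By conservation of $\mathcal E_e$, the stored energy can be made as large as desired. If $x^*=0$, steer to zero and hold.

Running link $e$ changes $X$ by $k_e^{-1}b_e$ times the transposed change of $x_e$. Move (b) can therefore place a chosen free endpoint of $e$ anywhere, while moving no node other than the endpoints of $e$. With $x^*$ equal to the current vector, it makes the charge permanent and leaves $X$ unchanged.

**Charging one link.** As long as no link is charged, apply (a) to a link with the largest $H_e(d_e)$. If this never ends, the total stored energy remains at most $\sum_eH_e(\sqrt\epsilon/2)$. Then $\max_eH_e(d_e)\to0$, so $\sigma(X)\to0$. By (A4), the goal is reached after finitely many moves. Otherwise some link becomes charged.

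**Charging all links.** Use (b) to send a free endpoint of a charged link so far away that all its incident links are charged. Make each of these charges permanent without changing $X$. Repeat with the neighboring free nodes. Since the free nodes induce a connected graph, all links become permanently charged.

**Placing the nodes.** Fix $Y\in\mathcal M$ and a spanning tree of the free nodes. If there are anchor links, root the tree at a node adjacent to an anchor. Process the non-root nodes with children before parents. For each one, apply (b) to the link to its parent, and put the node at its position in $Y$. No node that has been placed moves again.

Finally, place the root through its anchor link. If there are no anchor links, the root is already in place, because both $X$ and $Y$ are centered. Thus $X=Y$. ∎
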